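# Sharp Rates for Maximum Smoothed Likelihood in Multivariate Mixtures Whose Component Densities May Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum smoothed likelihood estimator is studied in a finite mixture of products of unknown univariate densities. The densities are twice continuously differentiable on the circle and may vanish, while the mixture density is positive. With a Gaussian kernel of bandwidth $h$, the error is shown to be at most $h+(nh)^{-2/3}$ for the proportions and $h+(nh)^{-1/2}$ for the densities, up to logarithms. One fixed model, in which one density has one zero, attains both bounds at every polynomial bandwidth. The best worst-case rates are therefore $n^{-2/5}$ and $n^{-1/3}$, and the usual bandwidth $n^{-1/5}$ gives only $n^{-1/5}$. When a density vanishes on an interval and a sign condition holds, no such bandwidth makes the proportions root-$n$ consistent, however smooth the model. The sign condition is verified for a class of two-component models. Randomizing the data before the fit restores the root-$n$ rate.

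**Keywords:** Finite mixture model; Influence function; Nonlinear smoothing; Rate of convergence; Semi-parametric mixture

## 1 Introduction

Semi-parametric mixtures describe a heterogeneous population without prescribing the shape of its subpopulations. For multivariate data, the usual way to identify them is to make the coordinates independent within each subpopulation. An observation then has density
$$
g_{\pi,\psi}(x)=\sum_{k=1}^K\pi_k\prod_{j=1}^J\psi_{kj}(x_j),\tag{1}
$$
where the proportions $\pi_k$ and the univariate densities $\psi_{kj}$ are all unknown. Identifiability was proved by Hall and Zhou (2003) for two components. Allman et al. (2009) proved it whenever the densities are linearly independent in three coordinates.

One family of estimators discretizes or projects the data. Hettmansperger and Thomas (2000) obtain root-$n$ consistent proportions from binary summaries. Bonhomme et al. (2016) estimate both kinds of parameters by multilinear decompositions. Gassiat et al. (2018) show that histograms with slowly refined bins give efficient proportions, provided that the ratios $\psi_{kj}/\psi_{k'j}$ are bounded.

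A second family is based on the likelihood. Levine et al. (2011) apply the nonlinear smoothing operator of Eggermont and LaRiccia (1995) to each density, and maximize the resulting criterion by a majorization–minimization (MM) algorithm. Zhu and Hunter (2016) prove that a maximizer exists. For known proportions and a common support, Yu et al. (2019) derive $L_1$ rates and point out the bias of the operator at the boundary. The closest work to ours is that of Du Roy de Chaumaray, Levine and Marbac (2025), who restrict the parameter space to log-densities with bounded second derivative. For $h\asymp n^{-1/5}$, they state the rate $n^{-r}$, for every $r<2/5$, for the proportions and for the squared $L_1$ error of the densities. They also remark that their arguments tolerate a negligible set of zeros.

That remark raises a question. Does the accuracy of the method come from the smoothness of the densities, or from the smoothness of their logarithms? With one component, the estimator is a product of kernel estimators, and zeros are harmless. With several, zeros arise as soon as one subpopulation avoids values that another one takes.

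In this paper, we answer the question for the unrestricted maximizer, which is the target of the MM algorithm. We first bound its error for any $K$ and any pattern of zeros that leaves the mixture density positive (see Theorem 1). We then show that a gap in one support rules out the root-$n$ rate at every bandwidth (see Theorem 2). Finally, we show that a single zero can make our upper bounds sharp up to logarithms (see Theorem 3). In particular, for this estimator the rate stated for the proportions at $h\asymp n^{-1/5}$ does not survive a single zero. The exponent $2/5$ is still the best worst-case exponent, but it requires $h$ close to $n^{-2/5}$.

The exponents have a heuristic explanation, which the proofs do not use. Where a component has small relative weight $\epsilon$, each MM step makes a correction of relative size $\epsilon$ but smooths in full. The effective window is thus $\ell=h/\sqrt\epsilon$. A nonnegative $C^2$ function can oscillate by $\ell^2$ over this window, and $\epsilon=\ell^2$ gives $\epsilon=h$. The noise over the window has size $(n\ell)^{-1/2}$, and equating it with $\epsilon$ gives $\epsilon=(nh)^{-2/3}$. This second scaling is that of the spectral edge of a Schrödinger operator with white-noise potential (Halperin, 1965). Both errors add mass on average, so they do not cancel in the proportions.

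The paper proceeds as follows. Section 2 gives the assumptions, and Section 3 presents the estimator. Section 4 contains the upper bounds. Section 5 expands the error of the proportions, and Section 6 derives the lower bounds from this expansion. Section 7 concludes. The proofs are in the appendices.

## 2 Mixtures of products of densities that may vanish

Each coordinate takes values in the circle $\mathbb T=\mathbb R/\mathbb Z$, so none of the effects below comes from a boundary. We observe independent vectors $X_1,\dots,X_n$ with density $g^\star=g_{\pi^\star,\psi^\star}$, where $K\ge2$ is known and $J\ge3$.

**Assumption 1.**
1. All the $\pi_k^\star$ are positive.
2. For $j=1,2,3$, the functions $\psi^\star_{1j},\dots,\psi^\star_{Kj}$ are linearly independent.
3. All the $\psi_{kj}^\star$ belong to $C^2(\mathbb T)$, and $g^\star$ is positive on $\mathbb T^J$.

For example, one component may be a positive background while the others have arbitrary supports.

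**Assumption 2.** The bandwidth is deterministic and satisfies $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$ for some $\varepsilon>0$.

We write $P$ for the law of $X_1$ and $\mathbb P_n$ for the empirical measure. "With high probability" means with probability tending to one. The positive constants $c$ and $C$ may depend on the model and on $\varepsilon$, and may change from line to line. A function of one variable that accompanies an index $j$ is evaluated at $x_j$. We set
$$
N=\Big\lceil\frac{(\ln n)^2}{h}\Big\rceil,\qquad \tau^2=\frac{(\ln n)^3}{nh},\qquad \eta=h+\tau,\qquad \lambda=h+\tau^{4/3}.
$$
Then $h\le\lambda$ and $\tau\le\lambda^{3/4}$, and both $\lambda$ and $\eta^2/\lambda$ decrease polynomially in $n$.

## 3 The maximum smoothed likelihood estimator

### 3.1 Definition and fixed-point equation

Let $Z$ be standard normal, and put $Su(x)=\mathbb E\,u(x+hZ)$. Thus $S$ is convolution with the wrapped Gaussian kernel $\mathcal K_h$, and it also acts on measures. Define
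$$
\mathcal Nu=\exp(S\ln u),\qquad f_{\pi,\psi}=\sum_k\pi_k\prod_j\mathcal N\psi_{kj}.
$$
The estimator $(\hat\pi,\hat\psi)$ is any maximizer of $\mathbb P_n\ln f_{\pi,\psi}$ over all proportions and all densities. If $\hat\pi_k=0$, we take $\hat\psi_{kj}=1$. The labels are chosen to minimize the $L_1$ distance to the true parameter. We write
$$
\hat\gamma_{kj}=\mathcal N\hat\psi_{kj},\qquad \hat\Gamma_{kj}=\prod_{j'\ne j}\hat\gamma_{kj'},\qquad \hat f=f_{\hat\pi,\hat\psi}.
$$
The following lemma restates results of Levine et al. (2011) and Zhu and Hunter (2016) in our setting.

**Lemma 1.** *A maximizer exists. Every maximizer satisfies $\hat\psi_{kj}=S\mu_{kj}$ whenever $\hat\pi_k>0$, where $\mu_{kj}$ is the probability measure*
$$
\mu_{kj}=\frac1{n\hat\pi_k}\sum_{i=1}^nw_{ik}\,\delta_{X_{ij}},\qquad w_{ik}=\frac{\hat\pi_k\prod_j\hat\gamma_{kj}(X_{ij})}{\hat f(X_i)}.
$$

In particular, $\hat g_j=\sum_k\hat\pi_k\hat\psi_{kj}$ is the ordinary kernel estimator of the $j$th marginal density.

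### 3.2 Inequalities for the smoothing operator

To a nonzero finite measure $\mu\ge0$ we attach the measure $R_\mu=\mu/\mathcal NS\mu$. It is unchanged when $\mu$ is multiplied by a constant. For the estimator, $R_{kj}=R_{\mu_{kj}}$ satisfies
$$
\int u\,dR_{kj}=\mathbb P_n\big(u\,\hat\Gamma_{kj}/\hat f\big).\tag{2}
$$
The first inequality below is a form of the concavity of $\mathcal N$ (Eggermont, 1999). The last one shows that $R_\mu$ loses mass whenever $\ln S\mu$ oscillates, even where $S\mu$ is very small.

**Lemma 2.** *Let $\mu$ be a probability measure, $\psi=S\mu$ and $\gamma=\mathcal N\psi$.*

1. *For integrable $u\ge0$, $\int\mathcal Nu\,dR_\mu\le\int u$, with equality for $u=\psi$. If moreover $u\in C^2$, then $\int u\,dR_\mu\le\int u+Ch^2\|u''\|_\infty$.*
2. *$\|\sqrt\psi-\sqrt\gamma\|_2^2\le2(1-\int\gamma)$.*
3. *The $m$th Fourier coefficient of $\gamma$ is at most $C\|\psi\|_\infty e^{-2\pi h|m|}$ in modulus.*
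4. *For every $\ell\ge h$,*
$$
1-R_\mu(\mathbb T)\ge c\,\frac{h^2}{\ell^2}\,\Omega_\ell(\psi),\qquad \Omega_\ell(\psi)=\int_{\mathbb T}\min\Big\{1,\ \ln^2\frac{\psi(y+\ell)}{\psi(y)}\Big\}dy.
$$

## 4 Controlling the estimation errors from above

We proceed in two steps. The first is a Hellinger argument in the manner of van de Geer (2000), for which Lemma 2.3 supplies the entropy bound.

**Proposition 1.** *Under Assumptions 1 and 2, with high probability, for all $k$ and $j$,*
$$
\|\hat\psi_{kj}\|_\infty\le C,\qquad 0\le1-\int\hat\gamma_{kj}\le C\eta^2,
$$
$$
|\hat\pi_k-\pi_k^\star|+\|\hat\gamma_{kj}-\psi^\star_{kj}\|_2+\|\hat\psi_{kj}-\psi^\star_{kj}\|_2\le C\eta.
$$

The second step improves $\eta$ to $\lambda$ for the proportions. We build an approximate solution of the fixed-point equations from the data, and show that every global maximizer is close to it. The construction freezes the coefficients of a linear system, as in the equivalent-kernel analysis of splines (Silverman, 1984). It remains valid when several densities vanish at the same point, at different speeds.

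**Proposition 2.** *Under Assumptions 1 and 2, with high probability there are functions $\tilde\gamma_{kj}$ such that $|\tilde\gamma_{kj}-\psi_{kj}^\star|\le C\sqrt{\lambda(\psi^\star_{kj}+\lambda)}$ everywhere and*
$$
\|\hat\pi-\pi^\star\|_1+\sum_{k,j}\|\hat\gamma_{kj}-\tilde\gamma_{kj}\|_2\le C\lambda .
$$

The two propositions together give our first main result.

**Theorem 1.** *Under Assumptions 1 and 2, with high probability,*
$$
\|\hat\pi-\pi^\star\|_1\le C\Big(h+\frac{(\ln n)^2}{(nh)^{2/3}}\Big),\qquad
\sum_{k,j}\|\hat\psi_{kj}-\psi_{kj}^\star\|_2\le C\Big(h+\frac{(\ln n)^{3/2}}{(nh)^{1/2}}\Big).
$$

## 5 Influence functions and residual scores

Put $\Psi_{kj}=\prod_{j'\ne j}\psi^\star_{kj'}$ and $s_{kj}=\Psi_{kj}/g^\star$. The score for adding a function $u$ to $\psi^\star_{kj}$ is proportional to $us_{kj}$. We allow all such directions, including those that would make a density negative.

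**Lemma 3.** *Under Assumption 1, for each $(k,j)$ and each $u\in C^2$ there is a unique function $\varphi_{kj}[u]=\sum_{k',j'}\chi_{k'j'}s_{k'j'}$, with $\chi_{k'j'}\in C^2(\mathbb T)$, such that for all $x_{j'}$,*
$$
\int\varphi_{kj}[u]\,\Psi_{k'j'}\,dx_{-j'}=
\begin{cases}u(x_j)&\text{if }(k',j')=(k,j),\\ \int u\psi^\star_{kj}&\text{if }k'=k,\ j'\ne j,\\ 0&\text{if }k'\neq k.\end{cases}\tag{3}
$$
*Each coefficient $\chi_{k'j'}$ is determined up to a multiple of $\psi^\star_{k'j'}$. The coefficients can be chosen linear in $u$, with $\|\chi_{k'j'}\|\le C\|u\|$ in each of the norms of $L_2$, $L_\infty$ and $C^2$.*

By (3), $P\varphi_{kj}[u]=\pi^\star_k\int u\psi^\star_{kj}$. The function $\varphi_k=\varphi_{kj}[1]$ does not depend on $j$, and $\varphi_k-\pi^\star_k$ is an influence function for $\pi_k$.

An ordinary maximum likelihood estimator would nearly solve every linearized score equation. We measure the failure of these equations by the *residual scores* and their total,
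$$
V_{kj}(u)=\int us_{kj}\hat f-\mathbb P_n(us_{kj}),\qquad \mathcal V=\sum_{k,j}V_{kj}(1).
$$
The next proposition shows that $V_{kj}$ behaves like a nonnegative measure concentrated near the zeros of $\psi^\star_{kj}$.

**Proposition 3.** *Let Assumptions 1 and 2 hold. Let $\mathcal U_n$ be a deterministic family of at most $e^{CN}$ nonnegative $C^2$ functions, bounded uniformly in $n$. With high probability, for all $k$, $j$ and $u\in\mathcal U_n$,*
$$
V_{kj}(u)\ge\int u-\int u\,dR_{kj}-C\eta^2\ge-C\big(\eta^2+h^2\|u''\|_\infty\big),\tag{4}
$$
$$
|V_{kj}(\psi^\star_{kj})|\le C\eta^2,\tag{5}
$$
$$
\hat\pi_k\int u\hat\gamma_{kj}=\mathbb P_n\varphi_{kj}[u]+\sum_{k',j'}V_{k'j'}(\chi_{k'j'})+O(\eta^2),\tag{6}
$$
*where the $\chi_{k'j'}$ are the coefficients of $\varphi_{kj}[u]$.*

**Remark 1.** Suppose that all the densities are positive. Then $M\psi^\star_{k'j'}\pm\chi_{k'j'}\ge0$ for large $M$, so (4)–(6) give $\hat\pi_k=\mathbb P_n\varphi_k+O(\eta^2)$. Hence $\sqrt n(\hat\pi-\pi^\star)$ has a centered normal limit if $nh^4\to0$ and $nh^2/(\ln n)^6\to\infty$.

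Every model satisfying Assumption 1 can be brought to this case. Replace each $X_{ij}$, independently and with a fixed probability $p\in(0,1)$, by a uniform draw. The densities become $(1-p)\psi_{kj}^\star+p$ and remain linearly independent, while the proportions are unchanged. The slow rates below are therefore a defect of the estimator, and no lack of information is involved.

## 6 Controlling the estimation errors from below

### 6.1 Two sources of residual score

The total residual is large if a fitted log-density oscillates. It is also large if a true density is so small that the fit cannot follow the negative fluctuations of the data.

**Proposition 4.** *Let Assumptions 1 and 2 hold, and fix $(k,j)$. With high probability, for all $\ell\ge h$,*
$$
\mathcal V\ge c\,\frac{h^2}{\ell^2}\,\Omega_\ell(\hat\psi_{kj})-C\eta^2.\tag{7}
$$
*For any deterministic sequences of arcs $I$ and of lengths $\ell\in[h,|I|]$,*
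$$
\mathcal V\ge\frac{c|I|}{\sqrt{n\ell}}-C\Big(\int_I\psi_{kj}^\star+\frac{h^2}{\ell^2}+\eta^2\Big)-O_{\mathbb P}(n^{-1/2}).\tag{8}
$$

To pass from $\mathcal V$ to one given proportion, we must exclude cancellations in (6).

**Assumption 3.** There is a sign $\sigma\in\{-1,1\}$ such that the coefficients of $\varphi_1$ satisfy $\sigma\chi_{kj}(x)>0$ whenever $\psi^\star_{kj}(x)=0$.

The following lemma verifies this condition for a cluster lying over a positive background.

**Lemma 4.** *Let $K=2$, and fix densities satisfying Assumption 1 with $\psi^\star_{2j}>0$ for all $j$. Then Assumption 3 holds with $\sigma=1$ for all sufficiently small $\pi_1^\star$. If only one of the $\psi^\star_{1j}$ has zeros, it holds for all $\pi_1^\star$ outside a discrete subset of $(0,1)$.*

### 6.2 Failure of the root-$n$ rate and sharpness

When a support has a gap, (7) excludes large bandwidths and (8) excludes small ones. The two ranges leave nothing in between.

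**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that some $\psi_{kj}^\star$ vanishes on an arc. Then, in probability,*
$$
\sqrt n\Big(\|\hat\pi-\pi^\star\|_1+\sum_{k,j}\sup_x\Big|\int_0^x(\hat\psi_{kj}-\psi_{kj}^\star)\Big|\Big)\longrightarrow\infty .
$$
*If Assumption 3 also holds, then*
$$
\sigma\sqrt n\,(\hat\pi_1-\pi_1^\star)\longrightarrow+\infty
$$
*in probability, and $\sigma(\hat\pi_1-\pi_1^\star)\ge c(nh)^{-2/3}$ with high probability.*

For instance, take a small cluster with restricted support, over a positive background. Its weight is overestimated by a diverging multiple of $n^{-1/2}$, even if all the densities are infinitely differentiable.

Our last result shows that none of the four terms in Theorem 1 can be improved by more than a logarithmic factor.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose that one of the densities is proportional, near $0$, to*
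$$
|x|^5e^{-2/|x|}\big(2+\sin e^{1/|x|}\big).\tag{9}
$$
*Then, with high probability,*
$$
|\hat\pi_1-\pi_1^\star|\ge c\,\frac{h+(nh)^{-2/3}}{(\ln n)^7},\qquad
\sum_{k,j}\|\hat\psi_{kj}-\psi_{kj}^\star\|_1\ge c\,\frac{h+(nh)^{-1/2}}{(\ln n)^7}.
$$

Such models exist. The function (9), extended by $0$ at the origin, is $C^2$, with second derivative $O(|x|)$. Take $K=2$, $J=3$, $\psi^\star_{2j}=1$ and $\psi^\star_{12}=\psi^\star_{13}=1+\frac12\cos2\pi x$. Let $\psi^\star_{11}$ be a $C^2$ density of the form (9) near $0$ and positive elsewhere. Lemma 4 then gives Assumption 3 for all but countably many $\pi_1^\star$.

Up to logarithms, Theorems 1 and 3 yield the following worst-case errors.

| Bandwidth | Proportions | Densities |
|---|---|---|
| $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ (best) |
| $n^{-2/5}$ | $n^{-2/5}$ (best) | $n^{-3/10}$ |

## 7 Conclusion

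Smoothness of the component densities does not give maximum smoothed likelihood a bias of order $h^2$. Near a zero, the score equations become inequalities, and their residuals pass into the proportions. We determined the worst-case size of this effect up to logarithms, and showed that a gap in a support cannot be compensated by the choice of bandwidth.

The results concern global maximizers, deterministic bandwidths, the Gaussian kernel and the circle. The logarithmic factors have not been optimized. We do not know whether Assumption 3 holds in every two-component model with a positive background. It would also be of interest to find the exact rate when a density leaves zero like a given power.

## Appendix A. The smoothing operator

When convenient, functions and measures are extended periodically to $\mathbb R$, where $S$ is convolution with the ordinary Gaussian density.

**Proof of Lemma 1.** For any stochastic $n\times K$ matrix $w$, Jensen's inequality gives
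$$
\mathbb P_n\ln f_{\pi,\psi}\ge\frac1n\sum_{i,k}w_{ik}\Big(\ln\frac{\pi_k}{w_{ik}}+\sum_jS\ln\psi_{kj}(X_{ij})\Big),
$$
with equality for the posterior weights. For fixed $w$, Gibbs' inequality shows that the right side is maximal exactly when $\pi_k=n^{-1}\sum_iw_{ik}$ and $\pi_k\psi_{kj}=n^{-1}\sum_iw_{ik}\mathcal K_h(\cdot-X_{ij})$. The maximal value is continuous in $w$, which ranges over a compact set. Both claims follow. ∎

**Proof of Lemma 2.**

*Part 1.* We have $\mathcal Nu=\gamma\,\mathcal N(u/\psi)\le\gamma\,S(u/\psi)$ and $\int S(u/\psi)\,d\mu=\int u$. This proves the first claim, and $u=1$ gives $R_\mu(\mathbb T)\le1$.

For the second claim, we may assume that $b=\|u''\|_\infty>0$. Put $v=u+bh^2$. Glaeser's (1963) inequality $u'^2\le2bu$ shows that $|(\ln v)''|\le3b/v$ and that $\sqrt v$ is $\sqrt b$-Lipschitz. Since $\sqrt v\ge h\sqrt b$, it follows that $v(x)\le(1+|t|)^2v(x+ht)$ for all $t$. Taylor's formula then gives $|S\ln v-\ln v|\le Cbh^2/v$, so
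$$
\mathcal N(u+bh^2)\ge u-Cbh^2.\tag{10}
$$
Integrate against $R_\mu$ and apply the first claim to $v$.

*Part 2.* The Fourier multipliers of $S$ lie in $[0,1]$, so $\|\sqrt\psi-S\sqrt\psi\|_2^2\le1-\|S\sqrt\psi\|_2^2$. Since $\sqrt\gamma\le S\sqrt\psi$, we also have $\|S\sqrt\psi-\sqrt\gamma\|_2^2\le\|S\sqrt\psi\|_2^2-\int\gamma$. The triangle inequality gives the claim.

*Part 3.* Put $\vartheta=\ln(2\|\psi\|_\infty/\psi)$. The quantity $-h\vartheta'(x)$ is the mean of $(y-x)/h$ under the probability on $\mathbb R$ proportional to $e^{-(y-x)^2/2h^2}\mu(dy)$. By Jensen's inequality,
$$
e^{(h\vartheta')^2/4}\le\sqrt2\,S\psi/\psi\le e^{\vartheta}.
$$
Hence $\sqrt\vartheta$ is $1/h$-Lipschitz, and $|\vartheta(x+hZ)-\vartheta(x)|\le2\sqrt{\vartheta(x)}\,|Z|+Z^2$. The function $S\vartheta$ is entire, and for $|t|\le1$,
$$
\operatorname{Re}S\vartheta(x+\mathrm iht)=e^{t^2/2}\,\mathbb E[\vartheta(x+hZ)\cos tZ]\ge\vartheta(x)-\sqrt e\,\big(2\sqrt{\vartheta(x)}+1\big)\ge-C.
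$$
So $\gamma=2\|\psi\|_\infty e^{-S\vartheta}$ is bounded by $C\|\psi\|_\infty$ on a strip of half-width $h$. Shifting the contour bounds its Fourier coefficients.

*Part 4.* Write $R=R_\mu$ and $q(t)=t-1-\ln t$, and put
$$
e(y)=\int\mathcal K_h(y-x)\,q\big(\gamma(x)/\psi(y)\big)\,dR(x).
$$
Since $S(\gamma R)=\psi$ and $\ln\gamma=S\ln\psi$, we have $\int e=1-R(\mathbb T)$. We claim that for $|y-y'|\le h$,
$$
e(y)+e(y')\ge c\min\{1,\ln^2(\psi(y')/\psi(y))\}.\tag{11}
$$
Let $r=SR(y)$. If $r\le1/2$, Jensen's inequality gives $e(y)\ge rq(1/r)\ge c$, which proves (11).

Suppose that $r>1/2$. The wrapped kernel dominates the Gaussian density, so $u=\mathcal K_h(\cdot-x_0)$ satisfies $\mathcal Nu\ge c/h$ within distance $h$ of $x_0$. By Part 1, every arc of length $h$ thus has $R$-mass at most $Ch$. For a large constant $M$, the points farther than $Mh$ from $y$ therefore contribute at most $1/4$ to $r$. The remaining arc has $R$-mass at least $ch$, and both $\mathcal K_h(y-\cdot)$ and $\mathcal K_h(y'-\cdot)$ exceed $c/h$ on it. Now (11) follows from $q(t)+q(t')\ge c\min\{1,\ln^2(t/t')\}$.

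Finally, divide the shift $\ell$ into $m=\lceil\ell/h\rceil$ equal steps, and use $\min\{1,(\sum d_i)^2\}\le m\sum\min\{1,d_i^2\}$. Integrating (11) gives $\Omega_\ell(\psi)\le Cm^2\int e$. ∎

## Appendix B. Upper bounds

For a family $\chi=(\chi_{kj})$ of functions in $L_2(\mathbb T)$, put $L\chi=\sum_{k,j}\chi_{kj}\Psi_{kj}$ and $\|\chi\|_2^2=\sum\|\chi_{kj}\|_2^2$. We write $\pi^\star\chi$ for $(\pi_k^\star\chi_{kj})$. For $j\le3$, let $e_{1j},\dots,e_{Kj}$ be the basis dual to $\psi^\star_{1j},\dots,\psi^\star_{Kj}$ in their span. Define the matrices
$$
A_j(x_j)=\Big(\int\Psi_{kj}\Psi_{k'j}/g^\star\,dx_{-j}\Big)_{k,k'}.
$$
By Assumption 1, they are $C^2$ and uniformly positive definite. Let $\mathcal P_N$ denote the real trigonometric polynomials of degree at most $N$.

**Lemma 5.** *For every $\chi$, $\|\chi\|_2\le C\|L\chi\|_2+C\sum_k\sum_{j\ge2}|\int\chi_{kj}|$.*

**Proof.** Fix $(k,j)$ and choose distinct $j',j''\in\{1,2,3\}\setminus\{j\}$. Integrate $L\chi$ against $e_{kj'}e_{kj''}$ over $x_{-j}$. All the terms from other components vanish. What remains is $\chi_{kj}+b_{kj}\psi^\star_{kj}$, where $b_{kj}$ is a bounded linear functional of the functions $\chi_{k\cdot}$ other than $\chi_{kj}$. Its norm is at most $C\|L\chi\|_2$.

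For $j\ge2$, integrating once more gives $|b_{kj}|\le C\|L\chi\|_2+|\int\chi_{kj}|$, which bounds $\chi_{kj}$. These bounds control $b_{k1}$, and hence $\chi_{k1}$. ∎

**Lemma 6.** *Let $G$ be a fixed bounded function on $\mathbb T^J$. With high probability, for all arcs $I$, all $u,v\in\mathcal P_{2N}$ and all $j,j'$, equal or not,*
$$
|(\mathbb P_n-P)(G\,1_I(x_j))|\le C\tau\max(h,|I|),\tag{12}
$$
$$
|(\mathbb P_n-P)(G\,u(x_j)v(x_{j'}))|\le C\tau\|u\|_2\|v\|_2.\tag{13}
$$

**Proof.** For arcs with endpoints in $n^{-1}\mathbb Z$, Bernstein's inequality and a union bound give the bound $C(\sqrt{|I|\ln n/n}+\ln n/n)$. Each cell of the grid contains $O(\ln n)$ observations, so (12) follows.

For (13), we use Theorem 1.6 of Tropp (2012). It concerns a sum of independent centered $d\times d$ matrices of norm at most $b$, whose two variance matrices have norm at most $s^2$. The norm of the sum exceeds $t$ with probability at most $2d\exp\{-t^2/(2s^2+2bt/3)\}$.

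Let $\mathbf e(x)$ be the vector of orthonormal trigonometric functions spanning $\mathcal P_{2N}$, so that $|\mathbf e|^2=4N+1$. For the centered versions of $G(X_i)\mathbf e(X_{ij})\mathbf e(X_{ij'})^\top$, we have $b\le CN$ and $s^2\le CnN$, because $g^\star$ is bounded. Take $t=Cn\tau$. ∎

**Proof of Proposition 1.**

*Step 1: a net.* Since $\|\hat\psi_{kj}\|_\infty\le C/h$, Lemma 2.3 puts each $\hat\gamma_{kj}$ within uniform distance $n^{-r}$ of $\mathcal P_N$, for any fixed $r$ and large $n$. Round the coefficients and the proportions to a polynomially fine grid, and take positive parts. This gives a deterministic set $\mathcal F_n$ of pairs $(\pi,\gamma)$ with $\ln|\mathcal F_n|\le CN\ln n\le Cn\tau^2$. One of its elements approximates $\hat\pi$, $\hat\gamma$ and $\hat f$ uniformly within $n^{-3}$.

*Step 2: the mixture density.* For $f\ge0$, write $\bar f=(f+g^\star)/2$. By Markov's inequality,
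$$
\tfrac12\mathbb P_n\ln(\bar f/g^\star)\le\ln\int\sqrt{\bar fg^\star}+t
$$
outside an event of probability $e^{-nt}$. Both sides are Lipschitz in $f$ for the uniform norm. A union bound over $\mathcal F_n$ therefore gives this inequality for $f=\hat f$ and $t=C\tau^2$, with high probability.

Now compare the estimator with the parameter $\pi^\star$, $(\psi^\star_{kj}+bh^2)/(1+bh^2)$, for a large constant $b$. By (10), its smoothed mixture density is at least $g^\star-Ch^2$. Hence, for $f=\hat f$,
$$
\mathbb P_n\ln(\bar f/g^\star)\ge\tfrac12\mathbb P_n\ln(\hat f/g^\star)\ge-Ch^2.
$$
It follows that
$$
\big\|\sqrt{\bar f}-\sqrt{g^\star}\big\|_2^2+\tfrac12\Big(1-\int\hat f\Big)=2\Big(1-\int\sqrt{\bar fg^\star}\Big)\le C\eta^2.\tag{14}
$$

*Step 3: consistency.* Consider any sequence of samples satisfying (14), and (12) with $G=1$. Since $\hat\gamma_{kj}\le S\hat\psi_{kj}$, the densities $\sum_k\hat\pi_k\prod_jS\hat\psi_{kj}$ tend to $g^\star$ in $L_1$. Every weak limit point of their parameters thus represents $g^\star$ as a mixture of $K$ product measures.

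The bivariate marginals among the first three coordinates have rank $K$. This representation therefore has positive weights and linearly independent factors in those coordinates. Under these conditions, the trivariate marginal determines the weights and factors up to labels (Allman et al., 2009, Theorem 8). Linear independence then determines the other coordinates. By compactness, after relabeling, $\hat\pi\to\pi^\star$ and $S\hat\psi_{kj}\to\psi^\star_{kj}$ weakly.

Now (12) gives $\hat\psi_{kj}\le\hat g_j/\hat\pi_k\le C$. Then (14) gives $1-\int\hat\gamma_{kj}\le C\eta^2$ and $\|\hat f-g^\star\|_2\le C\eta$. Choose $j'\le3$ with $j'\ne j$, and integrate $\hat f-g^\star$ against $e_{kj'}$ over $x_{-j}$. We get $\sum_{k'}b_{k'}\hat\gamma_{k'j}\to\pi^\star_k\psi^\star_{kj}$ in $L_2$, where $b_{k'}\to\pi^\star_k1_{\{k'=k\}}$. Hence $\hat\gamma_{kj}\to\psi^\star_{kj}$ in $L_2$.

*Step 4: the rate.* Put $\bar\gamma_{k1}=(\hat\pi_k/\pi_k^\star)\hat\gamma_{k1}$ and $\bar\gamma_{kj}=\hat\gamma_{kj}$ for $j\ge2$, and let $\delta=\bar\gamma-\psi^\star$. The $L_2$ norm of a product of functions of distinct coordinates is the product of their norms. Therefore
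$$
\|\hat f-g^\star-L(\pi^\star\delta)\|_2\le C\|\delta\|_2^2.\tag{15}
$$
Lemma 5 gives $\|\delta\|_2\le C\eta+C\|\delta\|_2^2$, so $\|\delta\|_2\le C\eta$. Integrating $\delta_{k1}$ bounds $\hat\pi_k-\pi_k^\star$. Lemma 2.2 transfers the bound from $\hat\gamma$ to $\hat\psi$. ∎

To construct the approximate solution, fix $j$ and omit it from the notation. Define the measures $\nu_k$ by $\int u\,d\nu_k=\mathbb P_n(us_{kj})$, and put
$$
\xi_k=\nu_k-dx,\qquad a_k=\psi^\star_{kj}+\lambda,\qquad D=\operatorname{diag}(\pi_k^\star a_k),\qquad B=A_jD.
$$

**Lemma 7.** *With high probability, there is a $C^1$ function $z:\mathbb T\to\mathbb R^K$ such that, everywhere and for all arcs $I$,*
$$
a_kz_k^2+h^2|z'|^2\le C\lambda,\qquad |S^2(z-Bz+\xi)-z|\le C\lambda,\qquad\Big|\int_Ia_kz_k\Big|\le C\lambda.\tag{16}
$$

**Proof.** Let $\kappa_m=e^{4\pi^2h^2m^2}-1$, so that $S^2$ has Fourier multipliers $1/(1+\kappa_m)$. Put
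$$
Q_m(x)=(\kappa_m+B(x))^{-1}=(\kappa_mA_j^{-1}+D)^{-1}A_j^{-1}.
$$
The second expression shows that $\kappa_mQ_m$ is bounded. Hence so is $DQ_m=A_j^{-1}(\mathrm{Id}-\kappa_mQ_m)$. Glaeser's inequality gives $|a_k^{(p)}|\le C\lambda^{-p/2}a_k$ for $p\le2$, so $\|B^{(p)}Q_m\|\le C\lambda^{-p/2}$. Differentiating the inverse, we obtain
$$
\|(\kappa_m+D)\,Q_m^{(p)}\|\le C\lambda^{-p/2},\qquad p=0,1,2.\tag{17}
$$
With $\hat\xi_m$ the Fourier coefficients of $\xi$, define
$$
Y(x,y)=\sum_{m\in\mathbb Z}Q_m(x)\,\hat\xi_m\,e^{2\pi\mathrm imy},\qquad z(x)=Y(x,x).
$$

*First bound.* Let $p\le2$ and $q\le1$. Put $b_m=|hm|^q/(\kappa_m+a_k(x))$ and $\beta=a_k(x)^{q/2-3/4}$. Since $h^2\le a_k\le C$, comparison with integrals gives $\sum b_m^2\le C\beta^2/h$ and $\sum b_m\le C\beta/h$.

By (17) and Parseval's identity, $\lambda^{p/2}h^q\partial_x^p\partial_y^qY_k(x,y)=(\mathbb P_n-P)F$ for a function $F$ with $PF^2\le C\beta^2/h$ and $\|F\|_\infty\le C\beta/h$. This function depends on $(x,y)$ only through $y$ and the values at $x$ of $A_j$, $a$ and their first two derivatives. It is Lipschitz in these bounded quantities, with a constant polynomial in $n$. Bernstein's inequality on a net of polynomial size thus gives, uniformly,
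$$
|\partial_x^p\partial_y^qY_k(x,y)|\le C\tau\lambda^{-p/2}h^{-q}a_k(x)^{q/2-3/4}.
$$
Using $\tau\le\lambda^{3/4}$ and $h\le\lambda\le a_k$, we get $a_kz_k^2\le C\lambda$ and
$$
|\partial_x^p\partial_y^qY|\le C(\sqrt\lambda/h)^{p+q}.\tag{18}
$$

*Second bound.* The function $W(x,y)=(\mathrm{Id}-B(x))Y(x,y)$ also satisfies (18). With $\epsilon=\sqrt2hZ$, the definition of $Q_m$ gives $z(x)=\mathbb E\,W(x,x+\epsilon)+S^2\xi(x)$. The quantity to be bounded is therefore
$$
\mathbb E\big[W(x+\epsilon,x+\epsilon)-W(x,x+\epsilon)\big]=\mathbb E\big[\epsilon\,\partial_xW(x,x)+O(\epsilon^2\lambda/h^2)\big]=O(\lambda),
$$
where the expectation is over $Z$ only.

*Third bound.* We have $\int_Ia_kz_k=\sum_mc_m\hat\xi_m$, where $c_m$ is the $k$th row of $\int_Ia_kQ_me^{2\pi\mathrm imx}dx$. By (17) and integration by parts,
$$
|c_m|\le C\min(1,\lambda^{-1/2}/|m|)/(1+\kappa_m).
$$
Hence $\sum|c_m|^2\le C\lambda^{-1/2}$ and $\sum|c_m|\le C/h$. Bernstein's inequality over a grid of arcs gives the bound $C(\lambda^{-1/4}\sqrt{\ln n/n}+\tau^2)$. This is $O(\lambda)$, because $\sqrt{\ln n/n}\le\tau\sqrt h\le\lambda^{5/4}$. ∎

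**Proof of Proposition 2.**

*Step 1: the approximate solution.* Keep $j$ fixed. Put $v=\ln a_k+(z-Bz)_k$ and $\mu=e^v\nu_k$. By (16), $h|v'|\le C\sqrt\lambda$. By (12), $\nu_k$ gives mass $O(h)$ to arcs of length $h$. Integration by parts and (12) also give $S\xi_k=O(\tau)$ and $S(v\xi_k)-vS\xi_k=O(\tau\sqrt\lambda)$. Expanding $e^{v(y)-v(x)}$ to first order, we obtain
$$
e^{-v}S\mu=1+(Sv-v)+S\xi_k+O(\lambda).
$$
Since $Sv-v=O(\sqrt\lambda)$, it follows that $\ln S\mu=S(v+\xi_k)+O(\lambda)$. Apply $S$, and use (16) together with $|S^2\ln a_k-\ln a_k|\le Ch^2/\lambda\le C\lambda$. This gives
$$
\mathcal NS\mu=a_k\exp\{z_k+O(\lambda)\}.
$$
The increment of $\ln S\mu$ between $x$ and $y$ is $O(\sqrt\lambda\,(1+|y-x|/h))$. Expanding the exponential around $S\ln S\mu(x)$ therefore gives $S^2\mu=(1+O(\lambda))\,\mathcal NS\mu$. Integrating and using (16), we find $\mu(\mathbb T)=1+O(\lambda)$.

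Restore the index $j$. Put $\tilde\psi_{kj}=S\mu/\mu(\mathbb T)$, $\tilde\gamma_{kj}=\mathcal N\tilde\psi_{kj}$, $\tilde R_{kj}=R_\mu$ and $t_{kj}=a_kz_k$. Then $|t_{kj}|\le C\sqrt{\lambda(\psi^\star_{kj}+\lambda)}$, and, uniformly,
$$
\tilde\gamma_{kj}=\psi_{kj}^\star+t_{kj}+O(\lambda),\qquad
\tilde R_{kj}=\Big(1-\sum_{k'}(A_j)_{kk'}\pi^\star_{k'}t_{k'j}+O(\lambda)\Big)\nu_{kj}.\tag{19}
$$
This proves the pointwise claim of the proposition.

*Step 2: comparison with the maximizer.* Let $\tilde f=f_{\pi^\star,\tilde\psi}$, $\Delta=\bar\gamma-\tilde\gamma$ and $d=\|\Delta\|_2$. By Proposition 1, (16) and (19), we have $\tilde f=g^\star+O(\sqrt\lambda)$, $\|\Delta\|_\infty\le C$, $d=o(1)$, and $\int\Delta_{kj}=O(\lambda)$ for $j\ge2$.

We shall prove that $d\le C\lambda$, and may assume $d\ge\lambda$. By Lemma 2.3, each $\Delta_{kj}$ is within $n^{-r}$ of $\mathcal P_N$ for any fixed $r$. So (13) applies to $\Delta_{kj}$ and to $\Delta_{kj}^2$, with negligible error. It gives
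$$
\mathbb P_n\Delta_{kj}^2\le Cd^2,\qquad\mathbb P_n(\Delta_{kj}^2\Delta_{kj'}^2)\le Cd^4+C\tau d^2=o(d^2)\quad(j\ne j').\tag{20}
$$
The function $U=\hat f/\tilde f-1$ is bounded. Since $\hat f$ is a maximizer,
$$
0\le\mathbb P_n\ln(1+U)\le\mathbb P_nU-c\,\mathbb P_nU^2.\tag{21}
$$
Write $U=U_1+U_2$, where $U_1=\sum\pi_k^\star\Delta_{kj}\tilde\Gamma_{kj}/\tilde f$ and $\tilde\Gamma_{kj}=\prod_{j'\ne j}\tilde\gamma_{kj'}$. The remainder $U_2$ collects the terms with at least two factors $\Delta$. By (20), $U-L(\pi^\star\Delta)/g^\star$ has norm $o(d)$ in $L_2(\mathbb P_n)$. Hence (13) and Lemma 5 give
$$
\mathbb P_nU^2\ge cd^2-C\lambda^2.\tag{22}
$$

*Step 3: the term $\mathbb P_nU_2$.* Terms with three or more factors contribute $o(d^2)$, by (20) and the Cauchy–Schwarz inequality. Let $\Psi_{kjj'}$ be the product of the true densities of component $k$ outside coordinates $j$ and $j'$. Up to $o(d^2)$, a term with two factors contributes
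$$
\pi_k^\star\,\mathbb P_n(\Delta_{kj}\Delta_{kj'}\Psi_{kjj'}/g^\star)=\pi_k^\star\int\Delta_{kj}\int\Delta_{kj'}+O(\tau d^2).
$$
One of $j$ and $j'$ is at least $2$. Thus $\mathbb P_nU_2=O(\lambda d)+o(d^2)$.

*Step 4: the term $\mathbb P_nU_1$.* By (19) and Taylor's formula,
$$
\mathbb P_n\big(\Delta_{kj}\tilde\Gamma_{kj}/\tilde f\big)-\int\Delta_{kj}\,d\tilde R_{kj}=\sum_{k',j'}\mathbb P_n\big(\Delta_{kj}\,G_{k'j'}\,t_{k'j'}\big)+O(\lambda d),\tag{23}
$$
with the fixed $C^2$ functions
$$
G_{k'j}=\pi^\star_{k'}s_{kj}\big((A_j)_{kk'}-s_{k'j}\big),\qquad
G_{k'j'}=1_{\{k'=k\}}\frac{\Psi_{kjj'}}{g^\star}-\pi^\star_{k'}s_{kj}s_{k'j'}\quad(j'\ne j).
$$
Since $t_{k'j'}=\tilde\gamma_{k'j'}-S\psi^\star_{k'j'}+O(\lambda)$, this function is within $O(\lambda)$ of $\mathcal P_N$. By (13), replacing $\mathbb P_n$ by $P$ on the right of (23) costs $O(\tau\sqrt\lambda\,d+\lambda d)=O(\lambda d)$.

After this replacement, the terms with $j'=j$ vanish, because $\int G_{k'j}\,g^\star dx_{-j}=0$. In the other terms, integrate by parts in $x_{j'}$ and use the third bound of (16). They are $O(\lambda d)$.

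Finally, Lemma 2.1 gives $\int\hat\gamma_{kj}\,d\tilde R_{kj}\le1=\int\tilde\gamma_{kj}\,d\tilde R_{kj}$. Consequently
$$
\sum_{k,j}\pi_k^\star\int\Delta_{kj}\,d\tilde R_{kj}\le\sum_k(\hat\pi_k-\pi_k^\star)=0,
$$
and so $\mathbb P_nU_1\le C\lambda d$.

*Step 5: conclusion.* Inserting these bounds and (22) into (21) gives $d\le C\lambda$. Since $\int\tilde\gamma_{k1}$ and $\int\hat\gamma_{k1}$ are both $1+O(\lambda)$, integrating $\Delta_{k1}$ gives $\hat\pi_k-\pi_k^\star=O(\lambda)$. The bound on $\hat\gamma-\tilde\gamma$ follows. ∎

## Appendix C. Influence functions and residual scores

**Proof of Lemma 3.** Let $\mathcal H$ be the space of families $\chi$ with $\int\chi_{k'j'}=0$ for all $k'$ and all $j'\ge2$. By Lemma 5, the form $\int L\chi\,L\bar\chi/g^\star$ is coercive on $\mathcal H$. Let $\chi\in\mathcal H$ represent, for this form, the functional
$$
\Lambda(\bar\chi)=\int u\bar\chi_{kj}+\int u\psi^\star_{kj}\sum_{j'\ne j}\int\bar\chi_{kj'} .
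$$
Then $\|\chi\|_2\le C\|u\|_2$. Any family differs from an element of $\mathcal H$ by some $(b_{k'j'}\psi^\star_{k'j'})$ with $\sum_{j'}b_{k'j'}=0$, and both $L$ and $\Lambda$ vanish on such families. The representation thus holds for every $\bar\chi$. This is (3), almost everywhere, for $\varphi=L\chi/g^\star$.

For fixed $j'$, equations (3) express the vector $A_{j'}\chi_{\cdot j'}$ as their right side minus integrals of the other coefficients against $C^2$ kernels. This gives $C^2$ versions of the coefficients and the two remaining bounds. The difference of two solutions is orthogonal to itself in $L_2(P)$, so $\varphi$ is unique. The statement on the coefficients follows from Lemma 5. ∎

**Proof of Proposition 3.** By convexity, $1/\hat f\ge(2g^\star-\hat f)/g^{\star2}$. Hence (2) gives
$$
\int u\,dR_{kj}\ge\mathbb P_n(us_{kj})+\mathbb P_n(uH),\qquad H=\frac{\hat\Gamma_{kj}-\Psi_{kj}}{g^\star}+\frac{\hat\Gamma_{kj}(g^\star-\hat f)}{g^{\star2}}.
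$$
By Proposition 1, $\|H\|_\infty\le C$ and $\|H\|_2\le C\eta$. Apply Bernstein's inequality to all $u\in\mathcal U_n$ and all the elements of $\mathcal F_n$ obeying such bounds. A union bound gives $|(\mathbb P_n-P)(uH)|\le C(\tau\eta+\tau^2)\le C\eta^2$.

Moreover, $\int(\hat\Gamma_{kj}-\Psi_{kj})\,dx_{-j}=O(\eta^2)$, so
$$
P(uH)=\int us_{kj}(g^\star-\hat f)+O(\eta^2)=\int u-\int us_{kj}\hat f+O(\eta^2).
$$
This proves the first inequality of (4). The second follows from Lemma 2.1.

Since $\sum_k\pi^\star_k\psi^\star_{kj}s_{kj}=1$, we have $\sum_k\pi_k^\star V_{kj}(\psi^\star_{kj})=\int\hat f-1\le0$. Each term is at least $-C\eta^2$ by (4), which proves (5).

For (6), write $\varphi=\varphi_{kj}[u]$. By definition, $\sum V_{k'j'}(\chi_{k'j'})=\int\varphi\hat f-\mathbb P_n\varphi$. By (3) and (15),
$$
\int\varphi\hat f=\pi_k^\star\Big(\int u\psi^\star_{kj}+\Lambda(\delta)\Big)+O(\eta^2)
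=\pi_k^\star\int u\bar\gamma_{kj}\prod_{j'\ne j}\int\bar\gamma_{kj'}+O(\eta^2).
$$
The last expression equals $\hat\pi_k\int u\hat\gamma_{kj}+O(\eta^2)$ by Proposition 1. ∎

## Appendix D. Lower bounds

**Proof of Proposition 4.** By (4), $V_{k'j'}(1)\ge1-R_{k'j'}(\mathbb T)-C\eta^2$ for every pair $(k',j')$. Summing and applying Lemma 2.4 gives (7).

For (8), place $m=\lfloor|I|/\ell\rfloor\le N$ disjoint arcs of length $\ell$ in $I$. Let $\zeta_1,\dots,\zeta_m$ be copies of a fixed smooth bump with values in $[0,1]$, rescaled to these arcs. For $T\subset\{1,\dots,m\}$, put $u_T=\sum_{r\in T}\zeta_r$.

The coefficients $\chi_{k'j'}$ of $\varphi_{kj}[u_T]$ are bounded by a constant $C_0$, and their second derivatives by $C/\ell^2$. Apply (4) to all the functions $C_0-\chi_{k'j'}$. Since the left side of (6) is nonnegative, we get, simultaneously for all $T$,
$$
0\le\mathbb P_n\varphi_{kj}[u_T]+C_0\mathcal V+C(\eta^2+h^2/\ell^2).
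$$
Also $P\varphi_{kj}[u_T]\le\int_I\psi^\star_{kj}$. With $W_r=(P-\mathbb P_n)\varphi_{kj}[\zeta_r]$, it therefore suffices to bound from below
$$
W=\max_T\,(P-\mathbb P_n)\varphi_{kj}[u_T]=\sum_{r=1}^m(W_r)_+.
$$
Changing one observation changes $W$ by at most $C/n$. The Efron–Stein inequality gives $W=\mathbb EW+O_{\mathbb P}(n^{-1/2})$.

The variance of $\varphi_{kj}[\zeta_r]$ is at most $C\ell$ by Lemma 3. To bound it below, put $v=\zeta_r-\int\zeta_r$. Then $P(vs_{kj})=0$, and (3) gives $P(\varphi_{kj}[\zeta_r]\,vs_{kj})=\|v\|_2^2$. By the Cauchy–Schwarz inequality, the variance is at least $c\|v\|_2^2\ge c\ell$.

Since $n\ell\ge1$, we have $\mathbb EW_r^4\le C(\ell/n)^2$. Hölder's inequality yields
$$
2\,\mathbb E(W_r)_+=\mathbb E|W_r|\ge(\mathbb EW_r^2)^{3/2}(\mathbb EW_r^4)^{-1/2}\ge c\sqrt{\ell/n}.
$$
Thus $\mathbb EW\ge c|I|/\sqrt{n\ell}$. ∎

**Proof of Lemma 4.** Write $p=\pi_1^\star$ and $u_j=\psi^\star_{1j}/\psi^\star_{2j}-1$. The mixture density is positive for $p$ in an open interval containing $[0,1)$. In the proof of Lemma 3, only the weight $1/g^\star$ depends on $p$. The coefficients of $\varphi_1$ are therefore analytic in $p$ on this interval, with values in $L_2$.

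If $\psi^\star_{1j}(x_j)=0$, then
$$
(1-p)\varphi_1=\frac{\chi_{1j}}{\psi_{2j}^\star}\frac{\Psi_{1j}}{\Psi_{2j}}+\sum_{j'}\frac{\chi_{2j'}}{\psi^\star_{2j'}}.
$$
Integrating against $\Psi_{1j}-\Psi_{2j}$ over $x_{-j}$ and using (3) gives
$$
\frac{\chi_{1j}(x_j)}{\psi^\star_{2j}(x_j)}\Big(\int\frac{\Psi_{1j}^2}{\Psi_{2j}}-1\Big)=1-p-\sum_{j'\ne j}\int\chi_{2j'}u_{j'}.
$$
The factor in parentheses is positive. So $\chi_{1j}/\psi_{2j}^\star$ is constant on the zero set of $\psi^\star_{1j}$, and this constant is analytic in $p$. Both claims will follow once we show that it is positive at $p=0$.

Let $p=0$, $v_j=\int u_j^2\psi^\star_{2j}$ and $\mathcal J=\{j:v_j>0\}$. This set contains $1,2,3$ and every $j$ for which $\psi_{1j}^\star$ has a zero. Draw a subset $T\subset\mathcal J$ by including each $j$ independently with odds $v_j$, and condition on $|T|\ge2$. Its law is $\alpha\prod_{j\in T}v_j$ for some $\alpha>0$. Let $m$ and $\Sigma$ be the mean and covariance of the vector $1_T$.

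The matrix $\Sigma$ is positive definite, because $\mathcal J$ and all the sets $\mathcal J\setminus\{j\}$ have positive probability. Its off-diagonal entries are nonpositive. To see this, fix $j\neq j'$ and let $q_r$ be the unconditional probability that at least $r$ other indices are included. The four probabilities for the pair are proportional to $v_jv_{j'}$, $v_jq_1$, $v_{j'}q_1$ and $q_2$. Conditioning on the first included index shows that $q_2\le q_1^2$, as required.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence all the coordinates of $b=\Sigma^{-1}m$ are positive. Put $\theta_T=1-b^\top(1_T-m)$, so that $\mathbb E\theta_T=1$ and $\mathbb E(\theta_T1_T)=0$, and define
$$
\varphi=\alpha\sum_{T\subset\mathcal J,\ |T|\ge2}\theta_T\prod_{j\in T}u_j .
$$
Since $\int u_j\psi^\star_{2j}=0$ and $\int u_j\psi^\star_{1j}=v_j$, we get $\int\varphi\Psi_{2j}\,dx_{-j}=0$ and $\int\varphi\Psi_{1j}\,dx_{-j}=1$ for every $j$. Completing the sum to all subsets $T$ shows that
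$$
\varphi g^\star=\alpha(1+b^\top m)\prod_j\psi^\star_{1j}-\alpha\sum_{j\in\mathcal J}b_j(\psi^\star_{1j}-\psi^\star_{2j})\Psi_{1j}+\sum_j\chi_{2j}\Psi_{2j}
$$
for some $\chi_{2j}\in C^2$. By uniqueness, $\varphi=\varphi_1$. Thus $\chi_{1j}/\psi^\star_{2j}=\alpha b_j>0$ at the zeros of $\psi^\star_{1j}$. ∎

We record one consequence of Assumption 3. By compactness, there are $c,M>0$ such that $\sigma\chi_{kj}+M\psi^\star_{kj}-c\ge0$ for all $k$ and $j$. Apply (4) to these functions, and then use (5), and (6) with $u=1$. We obtain
$$
\sigma(\hat\pi_1-\pi_1^\star)\ge c\,\mathcal V-C\eta^2-O_{\mathbb P}(n^{-1/2}).\tag{24}
$$

**Proof of Theorem 2.** Let $E$ be the zero set of the density $\psi^\star_{kj}$ in question, so that $0<|E|<1$. Fix $\ell>0$. By Proposition 1, the integrand of $\Omega_\ell(\hat\psi_{kj})$ tends to $1$ in measure on $E\triangle(E-\ell)$. The function $1_E$ has a nonzero Fourier coefficient at some frequency $m\ne0$. For small $\ell$, this gives
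$$
|E\triangle(E-\ell)|\ge c\,|e^{2\pi\mathrm im\ell}-1|\ge c\ell.
$$
Taking $\ell$ small in (7), we find that for each fixed $M$, with high probability,
$$
\mathcal V\ge Mh^2-C\tau^2 .
$$

Next, apply (8) to a fixed arc $I\subset E$, with $\ell=M_0(nh^4)^{1/3}$. Then $(n\ell)^{-1/2}=M_0^{-1/2}(nh)^{-2/3}$ and $h^2/\ell^2=M_0^{-2}(nh)^{-2/3}$. For a large constant $M_0$, we get
$$
\mathcal V\ge c(nh)^{-2/3}-C\eta^2-O_{\mathbb P}(n^{-1/2}).
$$
This remains true when $\ell>|I|$, since then $(nh)^{-2/3}=O(n^{-1/2})$ and $\mathcal V\ge-C\eta^2$.

Add the two bounds and use $\tau^2=o((nh)^{-2/3})$. For every $M$,
$$
2\mathcal V\ge Mh^2+c(nh)^{-2/3}-O_{\mathbb P}(n^{-1/2}),
$$
where $c$ and the last term do not depend on $M$. Moreover, $Mh^2+c(nh)^{-2/3}\ge M^{1/4}c^{3/4}n^{-1/2}$. Hence $\mathcal V/(\eta^2+n^{-1/2})\to\infty$ in probability, and $\mathcal V\ge c(nh)^{-2/3}$ with high probability. With (24), this proves the claims on $\hat\pi_1$.

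For the first claim, (15) gives
$$
\mathcal V=\sum_{k,j}\int b_{kj}\delta_{kj}+O(\eta^2)+O_{\mathbb P}(n^{-1/2})
$$
for fixed $C^2$ functions $b_{kj}$. Since $\|S\hat\psi_{kj}-\hat\gamma_{kj}\|_1\le C\eta^2$ and $Sb_{kj}-b_{kj}=O(h^2)$, we may replace $\hat\gamma$ by $\hat\psi$ in the definition of $\delta$. Integration by parts then bounds the sum by a constant times the error in the statement. ∎

**Proof of Theorem 3.** Let $\psi^\star_{kj}$ be the density of the form (9). We first show that, with high probability,
$$
\mathcal V\ge c(\ln n)^{-7}\big(h+(nh)^{-2/3}\big).\tag{25}
$$
Both $\eta^2$ and $n^{-1/2}$ are polynomially smaller than the right side. By passing to subsequences, we may treat two cases separately.

*Case $h\le n^{-2/5}$.* Here $h\le(nh)^{-2/3}$. Apply (8) with $I=[0,1/\ln n]$, on which $\psi^\star_{kj}\le Cn^{-2}$, and with $\ell=(nh^4)^{1/3}\ln n$. The leading term is $c(\ln n)^{-3/2}(nh)^{-2/3}$, while $h^2/\ell^2=(\ln n)^{-2}(nh)^{-2/3}$. This proves (25).

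*Case $h>n^{-2/5}$.* Here $(nh)^{-2/3}<h$ and $\lambda\le2h(\ln n)^2$. Define $x_0$ by $x_0^5e^{-2/x_0}=\lambda(\ln n)^2$, so that $x_0\asymp1/\ln n$. Put
$$
I=[x_0,x_0+x_0^2],\qquad\ell=x_0^2e^{-1/x_0}.
$$
Then $|I|\asymp(\ln n)^{-2}$ and $\ell^2\asymp\lambda(\ln n)^3$.

On $I\cup(I+\ell)$ we have $\psi^\star_{kj}\asymp\lambda(\ln n)^2$, and Proposition 2 gives $|\tilde\gamma_{kj}-\psi^\star_{kj}|\le C\lambda\ln n$. By Proposition 2, Lemma 2.2 and Chebyshev's inequality,
$$
|\hat\gamma_{kj}-\tilde\gamma_{kj}|\le\lambda(\ln n)^{3/2}\quad\text{and}\quad\big|\hat\psi_{kj}^{1/2}-\hat\gamma_{kj}^{1/2}\big|\le\sqrt\lambda
$$
outside a set of measure $O((\ln n)^{-3}+\eta^2/\lambda)=o(|I|)$. Thus $\hat\psi_{kj}/\psi^\star_{kj}\to1$ uniformly on the rest of $I\cup(I+\ell)$.

Let $\omega(y)=e^{1/y}$. For large $n$, $\ell|\omega'|$ lies in $[1/3,1]$ on $I\cup(I+\ell)$. On a fixed fraction of $I$, the phase $\omega(y)$ therefore lies in $[0,1]$ modulo $2\pi$. There,
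$$
\sin\omega(y)-\sin\omega(y+\ell)\ge(\cos1)/3.
$$
The factor $y^5e^{-2/y}$ changes by a ratio $1+o(1)$ over a shift $\ell$. Hence $\Omega_\ell(\hat\psi_{kj})\ge c|I|$, and (7) gives
$$
\mathcal V\ge c\,\frac{h^2}{\lambda(\ln n)^5}-C\eta^2\ge c\,h(\ln n)^{-7}.
$$
This proves (25). The bound on $\hat\pi_1$ now follows from (24).

It remains to bound $\mathcal E=\sum_{k,j}\|\hat\psi_{kj}-\psi^\star_{kj}\|_1$. We have $\int e_{k1}\hat g_1=\hat\pi_k+O(\mathcal E)$. We also have $\int e_{k1}\hat g_1=\mathbb P_nSe_{k1}=\pi_k^\star+O_{\mathbb P}(h^2+n^{-1/2})$. Writing $g_1^\star$ for the first marginal density, we deduce that
$$
\|\hat\pi-\pi^\star\|_1+\|\hat g_1-g_1^\star\|_1\le C\mathcal E+O_{\mathbb P}(h^2+n^{-1/2}).\tag{26}
$$
The fourth-moment argument used for $W_r$ gives, uniformly in $x$,
$$
\mathbb E|\hat g_1(x)-g_1^\star(x)|\ge\tfrac12\,\mathbb E|\hat g_1(x)-\mathbb E\hat g_1(x)|\ge c(nh)^{-1/2}.
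$$
By the Efron–Stein inequality, $\|\hat g_1-g_1^\star\|_1$ has variance $O(1/n)$. With high probability, the left side of (26) is therefore at least $c\,h(\ln n)^{-7}+c(nh)^{-1/2}$. This dominates the remainder in (26), and the bound on $\mathcal E$ follows. ∎
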